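\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\eins}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Multiple Access Channel with Quantum Conferencing Encoders: A Strict Hierarchy in the Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the two encoders of a memoryless multiple access channel share no entanglement and confer over classical links, one simultaneous exchange achieves the whole capacity region, for classical as well as quantum outputs. We prove that this fails when the links carry qubits, and that no other fixed number of exchanges suffices for all channels. For every $r\geq2$ and $\lambda\geq1$ we construct a deterministic classical channel and a pair of unequal conferencing rates at which $r$ steps nearly achieve the sum rate of full cooperation, without prior entanglement. With $r-1$ steps this is impossible, even given unlimited entanglement and $\lambda$ times both rates. When entanglement is free, there are channels for which $r$ steps need rate $O_r(\log^4N)$ and $r-1$ steps need rate $\Omega(N)$, and the links may then be classical. We also show that, with free entanglement, a restriction to one step reduces the sum capacity of any classical-quantum multiple access channel by at most twice the smaller qubit rate. Our channels attain this bound up to a squared logarithmic factor.
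\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) was found by Ahlswede \cite{ahlswede} and Liao \cite{liao}. Willems \cite{willems} allowed the two senders to hold a conference of limited rate and arbitrarily many steps before they transmit. His solution contains a remarkable structural statement: a dialogue is never needed. Each sender announces a part of the message, and the announced parts are then encoded as a common message. For the MAC with two classical inputs and a quantum output (ccq-MAC), whose capacity region is due to Winter \cite{winter}, the same statement was proved by Boche and N\"otzel \cite{bn}. In their model the conference itself remains classical.

Quantum resources between the senders were considered later. Leditzky, Alhejji, Levin and Smith \cite{lals} showed that entanglement can enlarge the capacity region of a classical MAC. Pereg, Deppe and Boche \cite{pdb}, in the work closest to ours, combined entanglement with classical and quantum conferencing links. Their quantum conference has a single step, a restriction made to simplify the model, and they obtain an achievable region for it by superdense coding. In view of \cite{willems,bn} one might expect this restriction to be harmless. Our main result says that it is not:
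\begin{center}\emph{In a quantum conference, no fixed number of steps is optimal for all channels.}\end{center}
For each $r\geq2$ we give a MAC whose capacity region with $r$ steps is strictly larger than with $r-1$ steps. The MAC is classical, deterministic and memoryless, and it has neither states nor feedback. For senders with free entanglement we also bound the total benefit of interaction on an arbitrary ccq-MAC, and the bound is optimal up to a squared logarithmic factor.

Hierarchies in the number of messages are familiar from communication complexity, where they are established by pointer chasing \cite{nw,kntz}. They do not carry over to conferencing, as Willems's theorem already shows. Nobody hands the senders an instance of a problem. They choose their channel inputs themselves, and a short common message lets them agree beforehand on the path that the pointers will take. A converse has to exclude all such agreements, for codes of arbitrary length.

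Our channel therefore asks the senders to follow many paths in superposition, far more than a common message can fix. The resulting state is tested in a basis selected by a second, nonlocal test. We prove that in every code of high rate this basis remains random \emph{even when both messages are known}. Running the conference repeatedly on the same messages then reveals more about the ends of the paths than any prior agreement can explain. A direct product bound shows that $r-1$ steps cannot reveal that much.

Several ingredients have precedents. Channels that reward the winning of a game appear in \cite{lals}, and in \cite{yj} with an erasure as the penalty. Our nonlocal test is a variant of the Khot--Vishnoi game as used in \cite{brsw}. That heavy outputs certify randomness is an idea from \cite{ah,bbfgt}, where it is developed in computational and query models. Direct product theorems were proved in \cite{jpy12} for classical protocols with boundedly many messages and in \cite{jk} for one-way quantum protocols. We prove the bound needed here from an inequality of Ricard and Xu \cite{rx}, in the spirit of the hypercontractive method of \cite{brw}. Our reduction to one step uses the commuting local unitaries of \cite{jpy14} and the message compression of \cite{jrs}.

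Three questions are left open. Our channels depend on $r$ and have very large alphabets, and we do not know whether a single finite channel can profit from infinitely many steps. Without prior entanglement, our separation uses the separate rate constraints on the two links that are part of the model of \cite{willems,bn}, and we do not prove one under a constraint on their sum alone. Finally, we give no formula for the capacity region.

Sections \ref{sec:not} and \ref{sec:def} fix the notation, the model and the channels. The theorems are stated in Section \ref{sec:main}. Section \ref{sec:proofs} contains the direct product bound, the converse, the code construction and the reduction to one step, in this order.

\section{Notation}\label{sec:not}
Alphabets are finite and Hilbert spaces are finite dimensional. We put $[d]:=\{1,\dots,d\}$ and $x_+:=\max\{x,0\}$. The function $\log$, the entropy $H$, the mutual information $I$ and the relative entropy $D$ refer to base two. Schatten norms are written $\|\cdot\|_p$, and $\|\cdot\|$ is the Euclidean norm of a vector.

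For real vectors $s,t$ of equal length, $st$ is their entrywise product and $\langle s,t\rangle$ their inner product. For $d$ a power of two, $\bH_d\subset\{\pm1\}^d$ consists of the rows of the Walsh--Hadamard matrix and their negatives. It is a group of order $2d$ under the entrywise product. An element $a\in\bH_d^k$ is regarded as a vector of length $kd$, and $\bar a\in\mathbb F_2^{k\log 2d}$ is the bit string that lists its $k$ signs and row indices.

For distributions $\PP,\PP'$, a real function $f$ and $\lambda>0$ we use the standard inequalities
\begin{align}
\E_{\PP}f&\leq D(\PP\|\PP')+\ln\E_{\PP'}e^{f},\label{eq:dv}\\
\PP\big(\log(\PP/\PP')>\lambda\big)&\leq(D(\PP\|\PP')+1)/\lambda.\label{eq:markov}
\end{align}
For a fixed vector $g\neq0$ and a uniformly distributed sign vector $t$ we have Hoeffding's bounds
\begin{align}
\E e^{\langle g,t\rangle}\leq e^{\|g\|^2/2},\qquad\PP(\langle g,t\rangle\geq\lambda\|g\|)\leq e^{-\lambda^2/2}.\label{eq:hoeffding}
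\end{align}

\section{Definitions}\label{sec:def}
A ccq-MAC $\cW$ assigns a state $\cW(x,y)$ to each pair of inputs $(x,y)\in\mathbf X\times\mathbf Y$. Classical MACs are the case of diagonal states. We call the first sender Alice and the second one Bob.

\begin{definition}[Codes with a quantum conference]
An $r$-step code of length $n$ with conferencing rates $(Q_1,Q_2)$ consists of:
\begin{enumerate}
\item Message sets $\bM_1$ and $\bM_2$. The messages $M_1,M_2$ are independent and uniform.
\item A pure state shared by the senders, independent of the messages. The code is \emph{unassisted} if this is a product state. An \emph{assisted} code may use any state.
\item A conference of $r$ steps. In each step, both senders apply an operation depending on their own message to the systems they hold, and then simultaneously send each other a register of prescribed size. In total Alice sends $c_1\leq nQ_1$ qubits and Bob sends $c_2\leq nQ_2$ qubits.
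\item A final measurement for each sender, depending on that sender's message. The outcomes $X^n\in\mathbf X^n$ and $Y^n\in\mathbf Y^n$ are fed into $\cW^{\otimes n}$.
\item A measurement by which the receiver estimates $M:=(M_1,M_2)$.
\end{enumerate}
\end{definition}

\begin{definition}[Achievability and sum capacities]
A pair $(R_1,R_2)$ is achievable by a class of codes if the class contains codes of all lengths $n$ with $\liminf_n\frac1n\log|\bM_j|\geq R_j$ for $j=1,2$ and with average error probability tending to zero. The capacity region is the closure of the set of achievable pairs. The supremum of $R_1+R_2$ is written $C_r(\cW,Q_1,Q_2)$ for unassisted and $C_r^*(\cW,Q_1,Q_2)$ for assisted $r$-step codes. The index $r=\infty$ allows any number of steps, which may depend on $n$.
\end{definition}

\begin{definition}[Trees]
Fix $L\in\mathbb N$. A tree of depth $1$ is a sign, which belongs to Bob. Its \emph{value} is this sign and its \emph{path} is empty. A tree of depth $j\geq2$ consists of a pointer $i\in[L]$ and $L$ trees of depth $j-1$. The pointer belongs to Alice if $j$ is even and to Bob if $j$ is odd. The value of the tree is the value of its $i$-th subtree, and its path is $i$ followed by the path of that subtree.
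\end{definition}

\begin{definition}[The channels]\label{def:channel}
Let $r\geq2$, let $N$ be a power of two, and let $\ell,k$ be integers with $(\log N)^3\leq\ell\leq k\leq N$. Put $K:=N^9$ and $L:=K^{400r}$. The channel $\cW=\cW_{r,N,k,\ell}$ is defined as follows.
\begin{enumerate}
\item For each $\alpha\in[\ell]\times[K]$ the inputs specify a tree of depth $r$, with path $\pi_\alpha$ and value $v_\alpha$, and a label $h_\alpha\in\mathbb F_2^{k\log2K}$.
\item Alice's \emph{payload} $S$ consists of a string $s\in\{\pm1\}^{kK}$, all labels, and her parts of the trees. Bob's payload $T$ consists of a string $t\in\{\pm1\}^{kK}$ and his parts of the trees. The number of pairs $(S,T)$ is denoted $2^\Lambda$.
\item Alice's input is $(S,a,e)$ and Bob's input is $(T,b)$, with \emph{answers} $a,b\in\bH_K^k$ and $e=(e_1,\dots,e_\ell)\in\bH_{KL^{r-1}}^\ell$. The entries of each $e_j$ are indexed by $[K]\times[L]^{r-1}$.
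\item The \emph{test vector} $u\in\{\pm1\}^{\ell K}$ has entries $u_\alpha:=(-1)^{\bar a\cdot h_\alpha}\,e_j(z,\pi_\alpha)$ for $\alpha=(j,z)$. The output $Z$ equals $(S,T)$ if both
\begin{align}
\langle sa,tb\rangle&\geq k\sqrt K/2,\label{eq:T1}\\
\langle u,v\rangle&\geq\ell\sqrt K/2\label{eq:T2}
\end{align}
hold. Otherwise $Z$ is an erasure symbol.
\end{enumerate}
\end{definition}
We have $2kK\leq\Lambda\leq N^{O(r^2)}$. Since there are $2^\Lambda+1$ output letters, even fully cooperating senders cannot exceed the sum rate $\log(2^\Lambda+1)\leq\Lambda+1/N$.

\section{Main Results}\label{sec:main}
In the first two theorems $\cW=\cW_{r,N,k,\ell}$, and $N$ is assumed to exceed a threshold that depends only on $r$. We begin with the converse, which holds for any amount of entanglement.

\begin{theorem}[Converse for $r-1$ steps]\label{thm:converse}
\begin{align}
C^*_{r-1}\Big(\cW,\frac{k}{1000},N\Big)\leq\Lambda-10^{-7}\frac{\ell}{\log N}.
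\end{align}
\end{theorem}

One further step closes this gap, at conferencing rates that can be much smaller.

\begin{theorem}[Direct part for $r$ steps]\label{thm:direct}
With $Q:=3600\,r^3\ell\log N$,
\begin{align}
C_r^*(\cW,Q,Q)\geq\Lambda-\frac1N\qquad\text{and}\qquad C_r(\cW,Q,Q+10k\log N)\geq\Lambda-\frac1N.
\end{align}
\end{theorem}

The next statement follows by letting $N$ grow and choosing $(\ell,k)$ as $(\log^3N,\log^5N)$, $(\log^3N,N)$ and $(\lceil\sqrt N\rceil,N)$, respectively.

\begin{corollary}[Hierarchy of conferences]\label{cor}
Let $r\geq2$.
\begin{enumerate}
\item For every $\lambda\geq1$ there are a deterministic classical MAC $\cW$ and rates $Q_1,Q_2>0$ with
\[C_r(\cW,Q_1,Q_2)\geq C^*_{r-1}(\cW,\lambda Q_1,\lambda Q_2)+\lambda.\]
In particular, the $r$-th step strictly enlarges both the unassisted and the assisted capacity region of this channel.
\item For every large power of two $N$ there is a deterministic classical MAC on which assisted $r$-step codes with conferencing rates $O(r^3\log^4N)$ come within $2/N$ of the sum rate of full cooperation, while assisted $(r-1)$-step codes with both rates at most $N/1000$ stay more than one bit below it.
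\item There is a $c(r)>0$ such that, for arbitrarily large $Q$, some deterministic classical MAC satisfies
\[C_r^*(\cW,Q,Q)-C^*_{r-1}(\cW,Q,Q)\geq c(r)\,Q/\log^2Q.\]
\end{enumerate}
\end{corollary}

Our last theorem shows that the third statement is best possible up to the factor $c(r)/\log^2Q$.

\begin{theorem}[Reduction to one step for entangled senders]\label{thm:onestep}
Let $\cW$ be any ccq-MAC, and let $(R_1,R_2)$ be achievable by assisted codes with conferencing rates $(Q_1,Q_2)$ and any number of steps. Then assisted codes achieve $((R_1-2Q_1)_+,(R_2-2Q_2)_+)$ without a conference, and $(R_1,(R_2-2Q_2)_+)$ with one step at rates $(Q_1,0)$. By symmetry,
\begin{align}
C^*_\infty(\cW,Q_1,Q_2)\leq C_1^*(\cW,Q_1,Q_2)+2\min\{Q_1,Q_2\}.
\end{align}
\end{theorem}

\begin{remark}
With free entanglement, teleportation replaces each qubit by two bits and preserves the number of steps. Hence the second part of Corollary \ref{cor} also holds for classical links, if the senders may measure their entangled systems during the conference. For such senders the reduction of conferencing to common messages in \cite{willems,bn}, which uses one step, is not optimal in general.
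\end{remark}

\section{Proofs}\label{sec:proofs}
Numerical estimates below are valid once $N$ is large in terms of $r$, uniformly in $k$ and $\ell$. Two well known facts will be used repeatedly.

\begin{lemma}\label{lem:dom}
Suppose that Alice sends $c$ qubits in total during a protocol, and that Bob's input is fixed. Then there is a state $\sigma$ such that, for every input of Alice, the final state of Bob's systems is at most $4^c\sigma$. In particular every code satisfies
\begin{align}
I(M_1;Y^n|M_2)\leq2c_1,\qquad I(M_2;X^n|M_1)\leq2c_2.\label{eq:leak}
\end{align}
\end{lemma}
\begin{proof}
Initially the bound holds with $c=0$. Local operations and the sending of registers by Bob preserve a bound of this form. When Bob receives a register $R$ of $j$ qubits, use $\rho_{RB}\leq4^j(2^{-j}\eins_R)\otimes\rho_B$. Measuring gives $\PP(y^n|m_1,m_2)\leq4^{c_1}\PP'(y^n|m_2)$ for some conditional distribution $\PP'$. This implies the first bound in (\ref{eq:leak}), and the second is symmetric.
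\end{proof}

\begin{lemma}\label{lem:split}
Let the vectors $\varphi_j\in A_j\otimes B$ have marginals $\rho_j$ on $B$, and let $\Psi\in A\otimes B$ have marginal at most $\sum_j\rho_j$. Then $\Psi=\sum_j(F_j\otimes\eins)\varphi_j$ for some contractions $F_j:A_j\to A$.
\end{lemma}
\begin{proof}
Regard the vectors as matrices whose rows are indexed by a basis of $B$, and put $\Phi:=(\varphi_1\ \varphi_2\ \cdots)$. Then $\Psi\Psi^*\leq\Phi\Phi^*$, so $\Psi=\Phi F$ for a contraction $F$. The transposed blocks of $F$ are the $F_j$.
\end{proof}

\subsection{A direct product bound for trees}
Let $G$ be a matrix valued function of independent random variables $(y_i)_{i\in\Omega}$ with finite ranges. For $U\subset\Omega$ put
\[G_U:=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\,\E[G|y_{U'}],\qquad\text{so that}\qquad\E[G|y_{U}]=\sum_{U'\subset U}G_{U'}.\]
Corollary 4 of \cite{rx}, applied to the conditional expectations that average over one variable each, states that for $1<p\leq2$
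\begin{align}
\sum_{U\subset\Omega}(p-1)^{|U|}\big(\E\|G_U\|_p^p\big)^{2/p}\leq\big(\E\|G\|_p^p\big)^{2/p}.\label{eq:rx}
\end{align}

\begin{lemma}\label{lem:dp}
Let $K,L$ be as in Definition \ref{def:channel}, and let $d$ be large in terms of $K$ and $r$. Alice and Bob receive their parts of $d$ independent uniformly distributed trees of depth $r$, with paths $\pi$ and values $v\in\{\pm1\}^d$. Using any shared state, they exchange $r-1$ alternating messages of at most $d$ qubits each, the last of which is sent by Bob. Then Alice produces an output $o$. Let $\hat u\in\mathbb R^d$ be any function of $(o,\pi)$, and put $\xi:=\langle\hat u,v\rangle_+^2/\|\hat u\|^2$, with $\xi:=0$ if $\hat u=0$. Then
\begin{align}
\E e^{\xi/8}\leq e^{d/(4K)}.
\end{align}
\end{lemma}
\begin{proof}
We show that $\PP(\xi\geq\nu)\leq e^{-\nu/4}$ for all $\nu\in[d/K,d]$. Since $\xi\leq d$, integration then gives $\E e^{\xi/8}\leq e^{d/(8K)}+1$, which suffices. Fix $\nu$ and put
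\[w:=\Big\lceil\frac{\nu}{100\,r\ln K}\Big\rceil,\qquad\beta:=\sum_{i\leq w}\binom di,\qquad\eps:=8^wL^{-w/8}.\]
Then $\nu/100\leq rw\ln K\leq\nu/99$ and $ed/w\leq K^2$. In particular $\beta\leq K^{2w}$ and $w\geq dL^{-1/4}$.

For $j\in[r]$, an \emph{experiment of stage $j$} is the following variant of the situation in the lemma. At most $(r-j)w$ of the trees are constant. In each of the others, called live, the first $r-j$ pointers of the path are constant. The subtrees of depth $j$ to which they lead are independent and uniform, and they form the input of the parties. The parties exchange $j-1$ alternating messages of at most $d$ qubits, the last one sent by Bob. Let $\gamma_j$ be the supremum of $\PP(\xi\geq\nu)$ over all such experiments. We have to bound $\gamma_r$.

At stage $1$ the vector $\hat u$ is independent of the live values, and the constant trees contribute at most $\sqrt{rw}\,\|\hat u\|$ to $\langle\hat u,v\rangle$. By (\ref{eq:hoeffding}),
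\[\gamma_1\leq e^{-(\sqrt\nu-\sqrt{rw})^2/2}\leq e^{-0.4\nu}.\]
We claim that for $j\geq2$
\begin{align}
\gamma_j\leq2\beta^3\gamma_{j-1}+2\eps.\label{eq:rec}
\end{align}
Since $(2\beta^3)^r\leq K^{7rw}\leq e^{0.08\nu}$ and $\eps\leq K^{-49rw}\leq e^{-0.4\nu}$, the claim gives $\gamma_r\leq(2\beta^3)^r(\gamma_1+\eps)\leq e^{-\nu/4}$, as required.

\medskip\noindent\textbf{The first message has small components of high degree.}
Take an experiment of stage $j$, with all operations dilated to isometries, and let $\mathcal L$ be the set of live trees. The top pointers $\mathbf i=(i_\alpha)_{\alpha\in\mathcal L}$ of the input belong to the recipient of the first message. The input of its sender is a family $y$ of independent variables indexed by $\Omega:=\mathcal L\times[L]$, one for each subtree of depth $j-1$. Let $\rho(y)$ be the state of the recipient's systems when the first message has arrived and before the recipient has acted. By Lemma \ref{lem:dom}, $\rho(y)\leq4^d\sigma$ for a fixed state $\sigma$, to whose support we restrict.

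Put $\theta:=L^{-1/2}$, $p:=1+\theta$ and $G:=\sigma^{-\theta/(2p)}\rho\,\sigma^{-\theta/(2p)}$. Then $G\leq4^d\sigma^{1/p}$, and operator monotonicity of $x\mapsto x^\theta$ gives
\[\tr\,G^p\leq4^{d\theta}\,\tr(G\sigma^{\theta/p})=4^{d\theta}.\]
H\"older's inequality gives $\|\rho_U\|_1\leq\|G_U\|_p$. Hence (\ref{eq:rx}) yields
\begin{align}
\sum_U\theta^{|U|}\big(\E\|\rho_U\|_1\big)^2\leq16^{d\theta}.\label{eq:level}
\end{align}
Let $\Omega_{\mathbf i}:=\{(\alpha,i_\alpha):\alpha\in\mathcal L\}$ index the selected subtrees, and let $\Delta$ be the absolute value of the operator $\sum_{U\subset\Omega_{\mathbf i},\,|U|>w}\rho_U$. Among the sets $U$ of size $i$, at most $\binom diL^i$ can be contained in $\Omega_{\mathbf i}$, and each of them is so with probability $L^{-i}$. The Cauchy--Schwarz inequality and (\ref{eq:level}) give
\begin{align}
\E\,\tr\,\Delta\leq4^{d\theta}\Big(\sum_{i>w}\binom diL^{-i/2}\Big)^{1/2}\leq4^{d\theta}L^{-w/8}\big(1+L^{-1/4}\big)^{d/2}\leq\eps.\label{eq:tail}
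\end{align}
Expanding the components with $|U|\leq w$ into conditional expectations, we obtain
\begin{align}
\E[\rho|y_{\Omega_{\mathbf i}}]\leq\beta\sum_{U\subset\Omega_{\mathbf i},\,|U|\leq w}\E[\rho|y_U]+\Delta.\label{eq:low}
\end{align}

\medskip\noindent\textbf{Removal of the first message.}
The event $\xi\geq\nu$ depends on the input only through the output, the pointers $\mathbf i$ and the selected subtrees. Given $\mathbf i$, each party may therefore generate its parts of the unselected subtrees privately, in uniform superposition. The joint state $\Psi$ after the first message then purifies the left hand side of (\ref{eq:low}). Given also the selected subtrees, the event has probability $\|\Xi\Psi\|^2$, where the contraction $\Xi$ runs the rest of the protocol and projects onto the outputs with $\xi\geq\nu$.

Choose purifications $\varphi_U$ of $\E[\rho|y_U]$ that depend on $y_U$ only. Lemma \ref{lem:split} and (\ref{eq:low}) provide contractions $F_U$ on the sender's side, depending only on $\mathbf i$ and $y_{\Omega_{\mathbf i}}$, with $\|\Psi-\sqrt\beta\sum_UF_U\varphi_U\|^2\leq\tr\,\Delta$. The sum has at most $\beta$ terms, so
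\begin{align}
\|\Xi\Psi\|^2\leq2\beta^2\sum_U\|\Xi F_U\varphi_U\|^2+2\,\tr\,\Delta.\label{eq:amp}
\end{align}
Fix $\mathbf i$, $U$ and the subtrees indexed by $U$. Let the parties share $\varphi_U$. Let the sender apply an instrument that has $F_U$ as one of its Kraus operators, continuing arbitrarily on the other outcomes, and let both run the remaining $j-2$ messages. This is an experiment of stage $j-1$. Hence the average of $\|\Xi F_U\varphi_U\|^2$ over the other selected subtrees is at most $\gamma_{j-1}$. Averaging (\ref{eq:amp}) and inserting (\ref{eq:tail}) proves (\ref{eq:rec}).
\end{proof}

\subsection{Proof of the converse for $r-1$ steps}
\begin{proof}[Proof of Theorem \ref{thm:converse}]
Put $\delta:=10^{-7}\ell/\log N\geq1$ and $q:=N^2$, and suppose that a sum rate above $\Lambda-\delta$ is achievable. By Fano's inequality there are assisted $(r-1)$-step codes of arbitrarily large length $n$ with
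\[I(M;Z^n)\geq n(\Lambda-\delta),\qquad c_1\leq nk/1000,\qquad c_2\leq nN.\]
Fix one of them. From now on $S,T,s,t,a,b,e,u,v$ stand for the concatenations over all $n$ letters, a subscript $i$ selects the $i$-th letter, and $P:=(S,T)$.

Let $\bar\eps$ be the expected fraction of erased letters. The pattern of erasures has entropy at most $n$, and together with $P$ it determines $Z^n$. Thus $H(Z^n)\leq n+n(1-\bar\eps)\Lambda$ and $I(M;Z^n)\leq I(M;P)+n$. It follows that
\begin{align}
\bar\eps\leq\frac{2\delta}\Lambda\leq\frac1K,\qquad n\Lambda-H(P)\leq2\delta n,\qquad H(P|M)\leq2\delta n.\label{eq:basic}
\end{align}

\medskip\noindent\textbf{Alice's answer is random given both messages.}
Write $o:=(s,a)$, $y:=(t,b)$ and $\eta:=H(o|M)/n$. We claim that
\begin{align}
\eta\geq k/120.\label{eq:eta}
\end{align}
We may assume $\eta\leq k$. Call a quadruple $(m_1,m_2,o,y)$ \emph{good} if
\begin{enumerate}
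\item[(G1)] $\langle sa,tb\rangle\geq nk\sqrt K/4$,
\item[(G2)] $\PP(o|m_1,m_2)\geq2^{-2\eta n}$,
\item[(G3)] $\PP(s|m_2)\leq2^{nq-nkK}$,
\item[(G4)] $\PP(t)\leq2^{nq-nkK}$ and $\PP(t|m_2)\geq2^{-nq}$.
\end{enumerate}
By (\ref{eq:T1}), condition (G1) holds whenever the fraction of erased letters is at most $1/(8\sqrt K)$, so it fails with probability at most $8/\sqrt K$. By Markov's inequality (G2) fails with probability at most $1/2$. By (\ref{eq:leak}), (\ref{eq:basic}) and the independence of the messages, each of $nkK-H(s|M_2)$, $nkK-H(t)$ and $H(t|M_2)$ is at most $4nN$. So (G3) and (G4) fail with probability $O(1/N)$, by (\ref{eq:markov}) and Markov's inequality. Altogether the quadruple is good with probability at least $1/3$.

Teleport all conference messages. Alice then sends a string $\tau_1$ of $2c_1$ bits, Bob sends a string $\tau_2$ of $2c_2$ bits, and they share an enlarged state $\psi$. For fixed $m_1$ and fixed incoming bits $\tau_2$, all of Alice's actions combine to a measurement with outcome $(o,\tau_1)$. The same is true of Bob, so that with $\tau=(\tau_1,\tau_2)$
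\[\PP(o,y|m_1,m_2)=\sum_{\tau}\tr\big[\psi\,(A^{m_1,\tau_2}_{o,\tau_1}\otimes B^{m_2,\tau_1}_{y,\tau_2})\big].\]
For $\omega=(m_2,\tau,y)$ define the following operators on Alice's system:
\[\rho_\omega:=\tr_B\big[\psi(\eins\otimes B^{m_2,\tau_1}_{y,\tau_2})\big],\qquad R_\omega:=\E_{m_1}\sum_{o:\,(m_1,m_2,o,y)\text{ good}}A^{m_1,\tau_2}_{o,\tau_1}.\]
They satisfy $0\leq\rho_\omega\leq\psi_A$ and $R_\omega\geq0$, and
\[\E_{m_2}\sum_{\tau,y}\tr\,\rho_\omega=4^{c_1},\qquad\E_{m_2}\sum_{\tau,y}\tr(\rho_\omega R_\omega)\geq\frac13.\]
Jensen's inequality for the $q$-th power, applied to the spectral measures of the $R_\omega$, gives
\begin{align}
\big(4^{-c_1}/3\big)^q\leq\E_{m_2}\sum_{\tau,y}\tr(\rho_\omega R_\omega^q)\leq\E_{m_2}\sum_{\tau,y}\tr(\psi_AR_\omega^q).\label{eq:jensen}
\end{align}

Expand $R_\omega^q$ with independent messages $m_1^1,\dots,m_1^q$ and outcomes $o^j=(s^j,a^j)$, and let $A_1,\dots,A_q$ be the corresponding measurement operators. Then $|\tr(\psi_AA_1\cdots A_q)|\leq\sqrt\kappa$, where
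\[\kappa:=\tr(\psi_AA_1\cdots A_qA_q\cdots A_1).\]
The number $\kappa$ does not depend on $m_2$ or $y$. Its sum over all $o^1,\dots,o^q$ is at most one, because $\sum_o(A^{m_1,\tau_2}_{o,\tau_1})^2\leq\eins$. Let $\sum^*$ denote averaging over $m_2,m_1^1,\dots,m_1^q$ and summing over those $\tau,y,o^1,\dots,o^q$ for which all $q$ quadruples $(m_1^j,m_2,o^j,y)$ are good. The right hand side of (\ref{eq:jensen}) is at most $\sum^*\sqrt\kappa$.

There are $4^{c_1+c_2}(2K)^{nk}\leq2^{nq}$ pairs $(\tau,b)$. By (G4), each $m_2$ admits at most $2^{nq}$ strings $t$. By (G2), each pair of messages admits at most $2^{2\eta n}$ outcomes $o$. Therefore
\begin{align}
\textstyle\sum^*1\leq2^{2nq+2\eta nq}.\label{eq:mass}
\end{align}
Call $(s^1,\dots,s^q)$ \emph{spread} if $\langle s^js^{j'},g\rangle\leq nkK/q$ for all $j\neq j'$ and all $g\in\bH_K^{nk}$. By (\ref{eq:hoeffding}), the fraction of tuples that are not spread is at most $q^22^{nq}e^{-nkK/(2q^2)}$. For fixed $m_2,y,s$, conditions (G2) and (G3) show that the number of good choices of $a$, averaged over $m_1$, is at most $2^{2\eta n+nq-nkK}$. Since $\kappa\leq1$, the tuples that are not spread contribute at most
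\[2^{2nq}\cdot2^{(2\eta n+nq)q}\cdot q^22^{nq}e^{-nkN^5/2}\leq e^{-nN^5}\]
to $\sum^*\sqrt\kappa$. This is less than half of the left hand side of (\ref{eq:jensen}).

For a spread tuple, the vector $g:=b\sum_js^ja^j$ has $\|g\|^2\leq2qnkK$, while (G1) requires $\langle g,t\rangle\geq qnk\sqrt K/4$. By (\ref{eq:hoeffding}), at most a fraction $e^{-qnk/64}$ of all $t$ meet this requirement. For fixed $t$, the messages $m_2$ that satisfy (G4) have probability at most $2^{2nq-nkK}$. We sum first over $m_2$ and $t$, then over the $o^j$, and finally over $(\tau,b)$. This gives
\[\textstyle\sum^*_{\rm spread}\kappa\leq2^{3nq}e^{-qnk/64}.\]
Together with (\ref{eq:jensen}), (\ref{eq:mass}) and the Cauchy--Schwarz inequality, we obtain
\[\tfrac12\big(4^{-c_1}/3\big)^q\leq2^{3nq+\eta nq}e^{-qnk/128}.\]
Hence $\eta\geq k(\log e)/128-k/500-6\geq k/120$, which is (\ref{eq:eta}). By (\ref{eq:basic}) we conclude that
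\begin{align}
H(a|M,P)\geq H(s,a|M)-H(P|M)\geq nk/200.\label{eq:random}
\end{align}

\medskip\noindent\textbf{Repeated answers estimate the values of the trees.}
Extend the distribution $\PP$ of $(M,P)$ by $q$ copies $(a^j,e^j)$ of Alice's answers, drawn independently from their conditional distribution given $(M,P)$. Let $u^j$ be the test vectors that they define together with $P$. For each letter $i$, let $J_i$ be the set of those $j\in[q]$ for which $a_i^j$ differs from $a_i^1,\dots,a_i^{j-1}$. Put
\[d:=n\ell K,\qquad\hat u_i:=\sum_{j\in J_i}u_i^j,\qquad\hat u:=(\hat u_1,\dots,\hat u_n)\in\mathbb R^d,\qquad\bar J:=\sum_i\E|J_i|,\]
and define $\xi$ from $\hat u$ and $v$ as in Lemma \ref{lem:dp}.

The tuple $(a_i^1,\dots,a_i^q)$ is described by its pattern of coincidences and its $|J_i|$ distinct entries. Thus $qH(a_i|M,P)\leq q\log q+k\log(2K)\,\E|J_i|$. Summing over $i$ and using (\ref{eq:random}), we find
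\begin{align}
\bar J\geq\frac{qn}{3000\log N}.\label{eq:J}
\end{align}
The expected number of pairs $(i,j)$ that violate (\ref{eq:T2}) is at most $qn\bar\eps\leq qn/K$. Therefore
\begin{align}
\E\langle\hat u,v\rangle\geq\bar J\ell\sqrt K/2-2\ell K\cdot qn/K\geq\bar J\ell\sqrt K/3.\label{eq:signal}
\end{align}

Let $\mu_i\geq0$ be the largest inner product of two test vectors that belong to the payloads $P_i$ and to answers $(a_i,e_i)$, $(a_i',e_i')$ with $a_i\neq a_i'$. If $P_i$ were uniform, the labels would make each of these inner products a sum of $\ell K$ independent uniform signs. There are at most $e^{N^2-1}$ pairs of answers. Applying (\ref{eq:dv}) to $\mu_i/\sqrt{\ell K}$ and using (\ref{eq:hoeffding}), we get $\E\mu_i\leq\sqrt{\ell K}\,(N^2+\Lambda-H(P_i))$. By (\ref{eq:basic}) and (\ref{eq:J}),
\begin{align}
\E\|\hat u\|^2\leq\ell K\bar J+q^2\sum_i\E\mu_i\leq\ell K\bar J+2nN^6\sqrt{\ell K}\leq2\ell K\bar J.\label{eq:noise}
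\end{align}
Since $\langle\hat u,v\rangle\leq\sqrt\xi\,\|\hat u\|$, the Cauchy--Schwarz inequality and (\ref{eq:J})--(\ref{eq:noise}) yield
\begin{align}
\E_{\PP}\,\xi\geq\frac{\ell\bar J}{18}\geq\frac{\ell qn}{54000\log N}.\label{eq:lower}
\end{align}

\medskip\noindent\textbf{Comparison with a protocol on uniform trees.}
We define a second distribution $\PP'$ of the same variables. Alice and Bob receive independent uniform payloads $S$ and $T$. Alice draws $M_1$ from $\PP(\cdot|S)$ and Bob draws $M_2$ from $\PP(\cdot|T)$, arbitrarily where these are undefined. On these messages they run $q$ independent copies of the conference in parallel. Alice measures each copy, discards the payload produced there and keeps the answers $(a^j,e^j)$. Her output consists of these answers and the labels in $S$. The vector $\hat u$ is a function of this output and of the paths.

As far as Alice's output is concerned, $r-1$ simultaneous steps can be arranged into $r-1$ alternating messages of which Bob sends the last. Indeed, let the $j$-th message contain its sender's registers of steps $j-1$ and $j$. These depend only on the other party's registers of steps up to $j-1$, which have already arrived. In the end Alice holds all registers sent by Bob. Each message has at most $q(c_1+c_2)\leq d$ qubits, and $s$, $t$ and the labels count as private randomness. For large $n$, Lemma \ref{lem:dp} therefore gives $\ln\E_{\PP'}e^{\xi/8}\leq n\ell/4$.

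By the chain rule,
\[D(\PP\|\PP')=I(M_1,S;M_2,T)+\big(n\Lambda-H(S)-H(T)\big)+q\,I(a,e;P|M).\]
The first term equals $I(M_1;T|M_2)+I(S;M_2|M_1)+I(S;T|M)$. So (\ref{eq:leak}) and (\ref{eq:basic}) give
\[D(\PP\|\PP')\leq2c_1+2c_2+4\delta n+2q\delta n\leq3q\delta n.\]
Note that $c_1+c_2$, which accounts for any agreement of the senders about their payloads, is not multiplied by $q$ here. Applying (\ref{eq:dv}) to $\xi/8$, we arrive at
\[\E_{\PP}\,\xi\leq24q\delta n+2n\ell\leq\frac{\ell qn}{400000\log N}.\]
This contradicts (\ref{eq:lower}).
\end{proof}

\subsection{Code construction for $r$ steps}
\begin{proof}[Proof of Theorem \ref{thm:direct}]
We first describe a conference for one letter, with independent uniform payloads $S$ and $T$.

Let $d$ be a power of two and $\zeta\in\mathbb R^d$ a unit vector. Measure all qubits of
\begin{align}
\big(|0\rangle|0\rangle+|1\rangle|\zeta\rangle\big)/\sqrt2\ \in\ \mathbb C^2\otimes\mathbb C^d\label{eq:state}
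\end{align}
in the Hadamard basis, and read the result as the sign and the row index of some $g\in\bH_d$. Then $g$ has probability $(1+\langle g,\zeta\rangle)^2/(4d)$. Suppose that $\zeta$ has $K$ nonzero entries $\pm1/\sqrt K$ in fixed positions, with independent uniform signs. The \emph{score} $\langle g,\zeta\rangle$ then satisfies, for every function $f$,
\[\E f(\langle g,\zeta\rangle)=\tfrac12\,\E\big[(1+\Gamma)^2f(\Gamma)\big],\]
where $\Gamma$ is a sum of $K$ independent uniform signs divided by $\sqrt K$. Hence the score has mean one, and by (\ref{eq:hoeffding}) the quantity $\E e^{|\langle g,\zeta\rangle|}$ is bounded by an absolute constant. By Bernstein's inequality, the average of $j$ independent scores is below $1/2$ with probability at most $e^{-cj}$, for an absolute $c>0$.

\medskip\noindent\textbf{The first test.}
The senders share $k$ copies of
\[\frac1{\sqrt2}\Big(|0,0\rangle|0,0\rangle+\frac1{\sqrt K}\sum_{z}|1,z\rangle|1,z\rangle\Big),\]
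where $z$ runs through the standard basis of $\mathbb C^K$. In the unassisted case Bob prepares them and sends Alice her $k\log2K\leq10k\log N$ qubits in the first step. On the $j$-th copy Alice multiplies $|1,z\rangle$ by $s_{j,z}$ and Bob multiplies it by $t_{j,z}$. Both measure in the Hadamard basis and obtain $a_j,b_j\in\bH_K$. With $\zeta:=s_jt_j/\sqrt K$, the pair $(a_j,b_j)$ has probability $(1+\langle a_jb_j,\zeta\rangle)^2/(8K^2)$. So $a_jb_j$ is distributed like $g$ above, and (\ref{eq:T1}) fails with probability at most $e^{-ck}$.

\medskip\noindent\textbf{The second test.}
For each $j\in[\ell]$, the owner of the top pointers prepares the state $(|0,0\rangle+K^{-1/2}\sum_z|1,z\rangle)/\sqrt2$ together with an empty path register. These systems are passed back and forth. In each of the first $r-1$ steps their holder appends the next pointer of tree $(j,z)$, controlled on $|1,z\rangle$ and on the path so far, and sends them on. In step $r$ Bob applies the sign at the end of the path as a phase and sends the systems to Alice. She applies the phases $(-1)^{\bar a\cdot h_{(j,z)}}$ and then holds (\ref{eq:state}) with
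\[\zeta=\frac1{\sqrt K}\sum_z(-1)^{\bar a\cdot h_{(j,z)}}\,v_{(j,z)}\,|z,\pi_{(j,z)}\rangle.\]
Her measurement result is $e_j$. The sum of the $\ell$ scores is $\langle u,v\rangle/\sqrt K$. The values are uniform and independent of the paths, the labels and $a$, so (\ref{eq:T2}) fails with probability at most $e^{-c\ell}$. In this part each sender transmits at most $r\ell\log(2KL^{r-1})\leq Q$ qubits.

\medskip\noindent\textbf{The code.}
This conference, followed by $\cW$, is a classical MAC with inputs $S$ and $T$. For independent uniform inputs,
\[I(S,T;Z)\geq(1-2e^{-c\ell})\Lambda\geq\Lambda-1/N,\]
because $\ell\geq(\log N)^3$ and $\Lambda\leq N^{O(r^2)}$. By the coding theorem for the MAC \cite{ahlswede,liao}, it has codes of sum rate $I(S,T;Z)$ with vanishing error. Holding the conferences for all letters of a codeword in parallel turns them into $r$-step codes for $\cW$ with the stated conferencing rates.
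\end{proof}

\subsection{Reduction to one step for entangled senders}
\begin{proof}[Proof of Theorem \ref{thm:onestep}]
Take an assisted code with error at most $\eps$. Run its conference coherently, with each message register in uniform superposition, and let $\Psi$ be the pure state before the final measurements. Let $\Pi^A_{m_1}$ and $\Pi^B_{m_2}$ project onto values of the two message registers. By Lemma \ref{lem:dom}, Bob's marginal of the unit vector $\Psi_{m_1}:=\sqrt{|\bM_1|}\,\Pi^A_{m_1}\Psi$ is at most $4^{c_1}\sigma$, for a state $\sigma$ that does not depend on $m_1$.

In this situation privacy amplification \cite{renner} provides, for each power of two $N_1$, a map $f_1:\bM_1\to[N_1]$ such that the joint state of $f_1(M_1)$ and Bob's systems is within trace norm $(N_14^{c_1}/|\bM_1|)^{1/2}$ of the product of the uniform distribution and Bob's marginal. Let $N_1$ be the largest power of two not exceeding $\max\{1,\eps^24^{-c_1}|\bM_1|\}$. Then the distance is at most $\eps$, trivially so if $N_1=1$. Put $\Theta^A_i:=\sqrt{N_1}\sum_{f_1(m_1)=i}\Pi^A_{m_1}$. Uhlmann's theorem and the inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\leq\|\rho-\rho'\|_1$ give unitaries $U_i$ on Alice's side with
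\[\E_i\|(U_i-\Theta_i^A)\Psi\|^2\leq\eps.\]
Define $N_2,f_2,\Theta_j^B$ and unitaries $V_j$ on Bob's side in the same way.

\medskip\noindent\textbf{No conference.}
The new message sets are $[N_1]$ and $[N_2]$. The senders share $\Psi$, apply $U_i$ and $V_j$, and perform the old final measurements, controlled on the old message registers. The receiver decodes as before and applies $f_1$ and $f_2$. Operators on different sides commute, so
\[(U_iV_j-\Theta^A_i\Theta^B_j)\Psi=U_i(V_j-\Theta^B_j)\Psi+\Theta^B_j(U_i-\Theta^A_i)\Psi.\]
Since $\E_j(\Theta^B_j)^2=\eins$, both terms have mean squared norm at most $\eps$. On the vectors $\Theta_i^A\Theta_j^B\Psi$ the average weight of an error is at most the error of the old code. The new code therefore has error at most $(\sqrt\eps+2\sqrt\eps)^2=9\eps$.

\medskip\noindent\textbf{One step.}
The new message sets are $\bM_1$ and $[N_2]$. Let $\varphi$ purify $\sigma$. By Lemma \ref{lem:split}, $\Psi_{m_1}=2^{c_1}F_{m_1}\varphi$ for a contraction $F_{m_1}$ on Alice's side. So Alice can turn $\varphi$ into $\Psi_{m_1}$ by a measurement that succeeds with probability $4^{-c_1}$. The senders share $\lceil4^{c_1}/\eps\rceil$ copies of $\varphi$. Except with probability $\eps$ Alice succeeds on one of them, and she sends its index by superdense coding, using $c_1+O(\log(1/\eps))$ qubits. Bob applies $V_j$ to that copy, and both measure as before. As $\E_{m_1,j}\|(V_j-\Theta_j^B)\Psi_{m_1}\|^2\leq\eps$, the error is at most $5\eps$. If $Q_1>0$, the additional qubits are paid for by $O(\log(1/\eps)/Q_1)$ idle channel uses. If $Q_1=0$, the first copy always succeeds and nothing is sent.

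In both constructions, letting $\eps$ tend to zero so slowly that $\log(1/\eps)=o(n)$ gives the asserted rates.
\end{proof}

\end{document}
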